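# Energy-Tweedie by the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Energy-Tweedie identity of Leban expresses the Stein score of data under Gibbs noise as the path derivative of a kernel score at the denoising posterior. We prove it in one line: after multiplication by the noisy marginal, it is the chain rule for the noise density, averaged over the data. The same line shows that the identity is equivalent to one of its hypotheses, Fisher's formula. We then remove that hypothesis. One use of dominated convergence replaces it by an inequality on the noise alone, which holds for all generalized Gaussian and Student-t distributions. The inequality is also necessary if the hypothesis is to be removed for all data distributions.

## 1 Introduction

Under Gaussian noise, Tweedie's formula recovers the score of the noisy marginal from the posterior mean [1, 2]. Leban [3] extends this to noise with density $q\propto e^{-c\mathcal E}$. The whole posterior takes the place of its mean, and a kernel score built from $\mathcal E$ takes the place of squared loss.

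The route in [3] has three stages. Fisher's formula is transferred from the parameter to the observation and then assumed at the point of interest. From it a Tweedie-like proposition for Gibbs noise is derived. Finally, that proposition is compared with the path derivative of the kernel score.

We instead clear the denominator in Bayes' rule, which makes both sides of the identity linear in the data distribution. This gives:

- **A one-line proof.** We obtain the full theorem, and its converse, with no intermediate result (Thm. 1).
- **A proof that does not assume Fisher's formula.** One inequality on the noise is enough (Thm. 2). It covers every noise family treated in [3], including the generalized Gaussian, for which Fisher's formula remains an assumption there.
- **The exact reach of that proof.** No weaker condition on the noise works for all data distributions (Prop. 2).

The simplification in Thm. 1 is modest. The original argument is already short, and ours condenses the same classical algebra without adding a new idea. Since that theorem assumes a statement equivalent to its conclusion, little is left to shorten. The analytic work lies in establishing the assumption, and Thm. 2 does this directly.

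## 2 Background

### 2.1 Denoising and Fisher's Formula

Let $X\sim p$, where $p$ is any probability measure on $\mathbb R^d$. Let $Y=X+\epsilon$, where $\epsilon$ is independent of $X$ and has a bounded, strictly positive density $q$. The noisy marginal, the posterior and the *Stein score* are

$$
m(y)=\int q(y-x)\,p(dx),\qquad P_y(dx)=\frac{q(y-x)\,p(dx)}{m(y)},\qquad s_m(y)=\frac{\nabla m(y)}{m(y)}. \tag{1}
$$

We have $0<m(y)<\infty$, and $P_y$ has the same null sets as $p$.

*Fisher's formula* [4, 5], called the generalized Tweedie formula in [3], is the assertion $s_m(y)=\int\nabla\log q(y-x)\,P_y(dx)$. Multiplied by $m(y)$, it reads

$$
\nabla m(y)=\int\nabla q(y-x)\,p(dx). \tag{2}
$$

### 2.2 Kernel Scores and the Path Derivative

For a kernel $\rho$, the negatively oriented *kernel score* [6] is

$$
S_\rho(P,y)=\int\rho(x,y)\,P(dx)-\frac12\iint\rho(x,x')\,P(dx)\,P(dx').
$$

Its *path derivative* [3, 7] is defined by differentiating the integrands in $y$ while holding $P$ fixed. The second integrand does not contain $y$, so

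$$
\nabla_y^{\mathrm{PD}}S_\rho(P,y)=\int\nabla_y\rho(x,y)\,P(dx). \tag{3}
$$

The theorem in [3] requires the double integral, the *$\rho$-moment*, to be finite at $P=P_y$. Our proofs never use this requirement. When the moment is infinite, we take Eq. 3 as the definition.

## 3 Gibbs Noise

**Definition 1 (Gibbs noise).** A *noise potential* is an even measurable function $\mathcal E:\mathbb R^d\to[0,\infty)$ that vanishes at $0$. Together with a scale $c>0$, it determines

$$
q=Z^{-1}e^{-c\mathcal E},\qquad Z=\int e^{-c\mathcal E(u)}\,du,\qquad \rho(x,y)=\mathcal E(y-x).
$$

Let $N$ be the set where $\mathcal E$, or equivalently $q$, is not differentiable. At an observation $y$, the assumptions of [3] are:

- **(A1)** $Z<\infty$;
- **(A2)** Fisher's formula (Eq. 2) holds at $y$;
- **(A3)** $N$ is Lebesgue-null, and $y-x\notin N$ for $P_y$-almost every $x$;
- **(A4)** $\int\|\nabla\mathcal E(y-x)\|\,P_y(dx)<\infty$.

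Our replacement for (A2) involves neither $p$ nor $y$. Put $w=1+\|\nabla q\|$ outside $N$.

- **(B)** There is a constant $C$ such that $|q(u+h)-q(u)|\le C\,w(u)\,\|h\|$ for all $u\notin N$ and all $h\in\mathbb R^d$.

### 3.1 Examples

Every Lipschitz density satisfies (B), and the weight $w$ also allows certain cusps. For $\Sigma\succ0$, write $\|u\|_{\Sigma^{-1}}=(u^\top\Sigma^{-1}u)^{1/2}$.

**Lemma 1.** *(A1) and (B) hold for:*

1. *generalized Gaussian noise, $\mathcal E(u)=\|u\|_{\Sigma^{-1}}^\beta$ and $c=\lambda/\beta$, with any $\beta,\lambda>0$;*
2. *Student-t noise, $\mathcal E(u)=\log(1+\|u\|^2_{\Sigma^{-1}})$, with $c>d/2$.*

The verification is in App. A.1. The lemma is used only in the corollaries.

## 4 The Energy-Tweedie Identity

Assume (A1), (A3) and (A4), so that the integral in Eq. 3 exists at $P=P_y$. Bayes' rule (Eq. 1) and the chain rule $\nabla q=-c\,q\,\nabla\mathcal E$ give

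$$
-c\,m(y)\,\nabla_y^{\mathrm{PD}}S_\rho(P_y,y)=\int(-c\,q\,\nabla\mathcal E)(y-x)\,p(dx)=\int\nabla q(y-x)\,p(dx). \tag{4}
$$

(A2) says exactly that the right side is $\nabla m(y)$. Dividing by $m(y)$ proves the theorem of [3] and its converse:

**Theorem 1 (The Energy-Tweedie Identity).** *Under (A1)–(A4),*

$$
\boxed{\,s_m(y)=-c\,\nabla_y^{\mathrm{PD}}S_\rho(P_y,y).\,} \tag{5}
$$

*Conversely, under (A1), (A3) and (A4), Eq. 5 implies (A2).*

The next result establishes (A2), including the existence of the score, instead of assuming it.

**Theorem 2 (The Identity Without Fisher's Formula).** *Under (A1), (B), (A3) and (A4), $m$ is differentiable at $y$ and Eq. 5 holds.*

*Proof.* For $u\notin N$, the remainder

$$
R_h(u)=\frac{q(u+h)-q(u)-h^\top\nabla q(u)}{\|h\|}
$$

tends to $0$ as $h\to0$, and (B) gives $|R_h(u)|\le(C+1)\,w(u)$. By (A3), both facts apply at $u=y-x$ for $p$-almost every $x$. By (A4), the bound is integrable, because

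$$
\int w(y-x)\,p(dx)=1+c\,m(y)\int\|\nabla\mathcal E(y-x)\|\,P_y(dx). \tag{6}
$$

Dominated convergence gives $\int R_h(y-x)\,p(dx)\to0$. This says that $m$ is differentiable at $y$, with gradient equal to the right side of Eq. 4. ∎

**Corollary 1 (The generalized Gaussian case).** *For generalized Gaussian noise and any data distribution,*

$$
s_m(y)=-\lambda\,\Sigma^{-1}\,\mathbb E\!\left[\|y-X\|_{\Sigma^{-1}}^{\beta-2}\,(y-X)\,\middle|\,Y=y\right]
$$

*holds at the following points.*

- *If $\beta>1$: at every $y$, with the integrand read as $0$ at $X=y$.*
- *If $\beta\le1$: at every $y$ such that*

$$
p(\{y\})=0\qquad\text{and}\qquad\int_{0<\|y-x\|<1}\|y-x\|^{\beta-1}\,p(dx)<\infty. \tag{7}
$$

*For every $p$, Lebesgue-almost every $y$ satisfies Eq. 7.*

Thus $p$ need not have a density, even when $\beta<1$ and $\nabla q$ is unbounded.

**Corollary 2 (The Student-t case).** *For Student-t noise, any data distribution and every $y$,*

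$$
s_m(y)=-2c\,\Sigma^{-1}\,\mathbb E\!\left[\frac{y-X}{1+\|y-X\|^2_{\Sigma^{-1}}}\,\middle|\,Y=y\right].
$$

This recovers the Student-t formula of [3]. Both corollaries are proved in App. A.2.

## 5 Consequences for the Assumptions

### 5.1 (A2) Cannot Simply Be Deleted

The path derivative does not detect jumps of the potential, but the score does.

**Proposition 1 (Staircase noise).** *Let $d=1$, $\mathcal E(u)=\lfloor|u|\rfloor$, $c>0$ and $p=\mathcal N(0,1)$. Then $m$ is differentiable, and (A1), (A3), (A4) and the finite $\rho$-moment condition hold at every $y$. However, Eq. 5 holds if and only if $y=0$.*

### 5.2 (B) Cannot Be Weakened

Because $m$ is linear in $p$, the uniform boundedness principle gives a converse to Thm. 2.

**Proposition 2 (Necessity of the noise bound).** *Assume (A1) and that $N$ is Lebesgue-null. The following are equivalent.*

1. *(B) holds.*
2. *For every $p$ and $y$ satisfying (A3) and (A4), $m$ is differentiable at $y$ and Eq. 5 holds.*

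Both propositions are proved in App. A.3.

## 6 Related Work

The identity, its scoring-rule interpretation and the assumptions (A1)–(A4) are due to Leban [3]. That paper also verifies (A2) for Student-t noise by dominated convergence with a constant bound. Thm. 2 is the weighted form of this standard argument.

The computation in Eq. 4 is classical. It underlies Blachman's convolution identity for scores [8], which extends to absolutely continuous densities [9, 10]. It also underlies denoising score matching [11], and De Bortoli et al. [12] give it explicitly, assuming that differentiation and integration commute.

Clearing the posterior's denominator to obtain a linear relation is the approach of Raphan and Simoncelli [13]. Torres [14] develops it into a general calculus, whose extension theorem assumes that an operator commutes with mixing almost everywhere.

Talvila [15] gives necessary and sufficient conditions for differentiating a given integral almost everywhere. Prop. 2 concerns instead a prescribed point and all mixing distributions at once. Proving necessity by uniform boundedness is a familiar device, but we know of no earlier statement of this criterion.

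## 7 Discussion

The Energy-Tweedie identity consists of the chain rule and one exchange of a derivative with an integral. Thm. 1 assumes the exchange, as the original statement does, and Thm. 2 proves it. Neither proof uses propriety, evenness of the potential or the $\rho$-moment.

Thm. 2 does not contain Thm. 1. A particular $p$ and $y$ can satisfy (A2) for noise that violates (B), as happens at $y=0$ in Prop. 1. Condition (B) is sharp only as a condition on the noise that must serve all data distributions. We have not revisited the results of [3] on propriety, parameter estimation or sampling.

## References

[1] H. Robbins. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*, 1956.

[2] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 2011.

[3] A. Leban. Energy-Tweedie: Score meets Score, Energy meets Energy. *NeurIPS*, 2026. arXiv:2512.23818.

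[4] T. A. Louis. Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B*, 1982.

[5] O. Cappé, E. Moulines and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

[6] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 2007.

[7] G. Roeder, Y. Wu and D. Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.

[8] N. M. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, 1965.

[9] O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.

[10] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 2007.

[11] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

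[12] V. De Bortoli, M. Hutchinson, P. Wirnsberger and A. Doucet. Target score matching. arXiv:2402.08667, 2024.

[13] M. Raphan and E. P. Simoncelli. Least squares estimation without priors or supervision. *Neural Computation*, 2011.

[14] S. Torres. Tweedie calculus. arXiv:2604.14486, 2026.

[15] E. Talvila. Necessary and sufficient conditions for differentiating under the integral sign. *Amer. Math. Monthly*, 2001.

[16] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

## A Appendix

The proofs of Thms. 1 and 2 are complete in Sec. 4. This appendix treats the examples and the sharpness statements.

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Write $r(u)=\|u\|_{\Sigma^{-1}}$ and $q=f\circ r$. Then $f(r)=Z^{-1}e^{-cr^\beta}$ in the generalized Gaussian case and $f(r)=Z^{-1}(1+r^2)^{-c}$ in the Student-t case. Polar coordinates give (A1) in the stated parameter ranges.

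The norm $r$ is Lipschitz. For $u\ne0$, the quantity $\|\nabla r(u)\|=\|\Sigma^{-1}u\|/r(u)$ lies between two positive constants.

*Student-t, and generalized Gaussian with $\beta\ge1$.* The respective derivatives satisfy

$$
|f'(r)|=2cZ^{-1}\,r\,(1+r^2)^{-c-1},\qquad |f'(r)|=c\beta Z^{-1}\,r^{\beta-1}e^{-cr^\beta}.
$$

Both are bounded. Hence $q$ is Lipschitz, $w$ is bounded, and (B) holds.

*Generalized Gaussian with $\beta<1$.* Here $N=\{0\}$. Considering $r\le1$ and $r>1$ separately in the formula for $|f'|$ gives

$$
w(u)\asymp1+r(u)^{\beta-1}\qquad(u\ne0), \tag{8}
$$

meaning that the ratio of the two sides lies between positive constants.

For $t\ge0$, the number $t^\beta$ lies between $t$ and $1$, so $|t^\beta-1|\le|t-1|$. Take $t=r(u+h)/r(u)$. Since $s\mapsto e^{-cs}$ is $c$-Lipschitz on $[0,\infty)$,

$$
|q(u+h)-q(u)|\le\frac cZ\,\bigl|r(u+h)^\beta-r(u)^\beta\bigr|\le\frac cZ\,r(u)^{\beta-1}\,\bigl|r(u+h)-r(u)\bigr|.
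$$

Eq. 8 and the Lipschitz property of $r$ now give (B). ∎

### A.2 Proofs of Section 4

**Proofs of Cors. 1 and 2.** By Lemma 1 and Thm. 2, it suffices to check (A3) and (A4). The displayed formulas then follow by inserting $\nabla\mathcal E$ into Eq. 3. By Eq. 6, (A4) is equivalent to $\int w(y-x)\,p(dx)<\infty$.

- For Student-t noise and for $\beta>1$, the set $N$ is empty and $w$ is bounded. Both assumptions therefore hold at every $y$.
- For $\beta\le1$, we have $N=\{0\}$, so (A3) means $p(\{y\})=0$. If $\beta=1$, then $w$ is bounded. If $\beta<1$, then Eq. 8 reduces (A4) to the integral condition in Eq. 7.

Finally, $p$ has at most countably many atoms, and Tonelli's theorem gives

$$
\int_{\mathbb R^d}\int_{0<\|y-x\|<1}\|y-x\|^{\beta-1}\,p(dx)\,dy=\int_{0<\|u\|<1}\|u\|^{\beta-1}\,du<\infty,
$$

because $\beta-1>-d$. Hence Eq. 7 holds for almost every $y$. ∎

### A.3 Proofs of Section 5

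**Proof of Proposition 1.** (A1) holds because $\mathcal E(u)\ge|u|-1$. We have $N=\mathbb Z\setminus\{0\}$ and $\mathcal E'=0$ outside $N$. Thus (A3) and (A4) hold, and the right side of Eq. 5 is $0$ at every $y$. The $\rho$-moment is finite because $\rho(x,x')\le|x|+|x'|$ and $P_y$ has a bounded density with respect to $p$.

Put $b_k=Z^{-1}(e^{-c(k-1)}-e^{-ck})>0$. Telescoping gives $q=\sum_{k\ge1}b_k\mathbf 1_{(-k,k)}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then

$$
m(y)=\sum_{k\ge1}b_k\bigl[\Phi(y+k)-\Phi(y-k)\bigr],\qquad m'(y)=\sum_{k\ge1}b_k\bigl[\varphi(y+k)-\varphi(y-k)\bigr].
$$

Termwise differentiation is valid because both series converge uniformly. Every term of the second series has the sign of $-y$. Hence $s_m(y)=0$ exactly when $y=0$. ∎

**Proof of Proposition 2.** The implication $1\Rightarrow2$ is Thm. 2.

For the converse we use the uniform boundedness principle [16, Thm. 5.8]: *if a family of bounded linear functionals on a Banach space is bounded at each point, then their norms are bounded.*

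Let $D=\mathbb R^d\setminus N$, and let $\ell^1(D)$ be the Banach space of absolutely summable real families $(a_u)_{u\in D}$. For $h\ne0$, define

$$
T_ha=\sum_{u\in D}a_u\,\frac{q(u+h)-q(u)}{w(u)\,\|h\|}.
$$

This is a bounded linear functional, with

$$
\|T_h\|=\sup_{u\in D}\frac{|q(u+h)-q(u)|}{w(u)\,\|h\|}\le\frac1{Z\|h\|}.
$$

Condition (B) is the statement $\sup_h\|T_h\|<\infty$. It therefore suffices to show that $\sup_h|T_ha|<\infty$ for each $a$. Splitting $a$ into positive and negative parts, we may assume $a\ge0$ and $a\ne0$.

Define a data distribution by

$$
\kappa=\sum_{u\in D}\frac{a_u}{w(u)}\in(0,\infty),\qquad p=\frac1\kappa\sum_{u\in D}\frac{a_u}{w(u)}\,\delta_{-u}.
$$

At $y=0$, (A3) holds because $-X\in D$ almost surely. (A4) holds by Eq. 6, because $\int w(-x)\,p(dx)=\|a\|_1/\kappa<\infty$. By statement 2, the marginal $m$ of this $p$ is differentiable at $0$. Moreover,

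$$
T_ha=\kappa\,\frac{m(h)-m(0)}{\|h\|}.
$$

This quotient is bounded near $h=0$ by differentiability, and elsewhere because $0<m\le1/Z$. Hence (B) holds. ∎
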